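# When Related Integrands Improve the Rate of Bayesian Quadrature

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-output Bayesian quadrature estimates several related integrals jointly, but its existing convergence theory gives the same rate as treating them separately. We determine when relatedness improves the exponent of convergence, and by how much, for Matérn-type integrands linked by any system of linear differential relations with constant coefficients. This class contains process convolutions with elliptic rational filters.

For every smoothness $\alpha>p/2$ in dimension $p$, the rate $N^{-\alpha/p}$ can be beaten if and only if the kernel has no separable component of that smoothness involving the integrand. The optimal rate is governed by an algebraic index $\sigma$. It is exactly $N^{-\sigma/p}$ for sufficiently smooth kernels satisfying a nondegeneracy condition. In general this holds up to a correction of order $1/\alpha$ in the exponent, which we prove to be unavoidable. For instance, when several blurred versions of one smooth function are integrated together, the smoothing orders of all the blurs add up in the rate for each integral. The optimal designs place nodes on a hierarchy of walls. In the same example, quasi-uniform and Monte Carlo designs provably give no improvement in rate.

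## 1. Introduction

Bayesian quadrature (BQ) conditions a Gaussian process (GP) model of an integrand on finitely many evaluations and reports the resulting distribution of its integral (O'Hagan, 1991). Xi, Briol and Girolami (2018) extended it to related integrands $f_1,\dots,f_D$, so that evaluations of one can inform the integrals of the others. They proposed two families of priors, with separable and process convolution kernels. For separable Matérn kernels of smoothness $\alpha$ in dimension $p$, they obtained the uni-output exponent $\alpha/p$. They gave no rates for process convolutions, and left the choice of design open.

This leaves a basic question about the method: can sharing information change the order of convergence, or only the constant? We answer it for kernels whose outputs are linked by linear differential relations, with lower bounds valid for all designs and upper bounds attained by explicit ones.

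An example shows what happens. Let $f_1,\dots,f_D$ be obtained from a latent function of smoothness $\alpha_0$ by Matérn blurs of order $2\kappa$ with different anisotropies. For large enough $\alpha_0$, the best posterior standard deviation of each integral has the following order.

| Method | Design | Order |
|---|---|---|
| Uni-output BQ | optimal | $N^{-(\alpha_0+2\kappa)/p}$ |
| Multi-output BQ | quasi-uniform or IID | at best $N^{-(\alpha_0+2\kappa)/p}$ |
| Multi-output BQ | optimal | $N^{-(\alpha_0+2\kappa D)/p}$ |

No linear combination of these integrands and their derivatives is smoother than the integrands themselves. The gain therefore does not come from subtracting one function from another to leave a smoother one.

We first characterise the kernels for which a gain exists (Theorem 1). We then determine its size (Theorem 2) and show that standard designs can miss all of it (Theorem 3). Finally, we solve two problems about vector fields, including at low smoothness, which show that the hypotheses of our exact rate cannot be dropped (Theorem 4).

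## 2. Methodology

**Multi-output Bayesian quadrature.** Let $\mathcal X=[0,1]^p$, and let the probability measure $\Pi$ have a density $\pi\in C^\infty(\mathcal X)$. Write $H^s=W_2^s(\mathbb R^p)$, with norm $\|\cdot\|_s$, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. For $s>p/2$, the Matérn kernel $c_s$ has spectral density $\langle\xi\rangle^{-2s}$ and reproducing kernel Hilbert space (RKHS) $H^s$. Constants in $\lesssim$ and $\asymp$ may depend on the kernel and on $\pi$, but not on $N$.

Place a $\mathcal{GP}(0,C)$ prior on $f=(f_1,\dots,f_D)^\top$, where $C$ is a matrix-valued kernel on $\mathbb R^p$ with RKHS $\mathcal H_C$. Observe $f$ on a finite set $X\subset\mathcal X$. The posterior standard deviation of $\Pi[f_d]$ is the worst-case error of the BQ rule, and equals
$$
e(X,d)=\min_W\sup_{\|f\|_C\le1}\big|\Pi[f_d]-W^\top f(X)\big|
=\sup\big\{|\Pi[f_d]|:\|f\|_C\le1,\ f(X)=0\big\}. \tag{1}
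$$
Both expressions are the distance from the representer of the integral to the span of the representers of the data; see also Xi et al. (2018, Proposition 2). Thus any linear rule gives an upper bound for BQ on the same nodes, and any function vanishing on $X$ gives a lower bound. We study
$$
e_N(d)=\inf_{|X|\le N}e(X,d).
$$
Allowing a different point set for each output changes $N$ by at most a factor $D$.

Later work on related integrals includes active selection of sources (Gessner et al., 2019), fast computation (Karvonen et al., 2019), multilevel BQ (Li et al., 2023) and vector-valued control variates (Sun et al., 2023). Mahsereci and Karvonen (2026) survey BQ. Chen et al. (2026) bound finite-sample gains of separable cokriging. For a single Sobolev function, both quasi-uniform and IID points attain the optimal order (Novak, 1988; Krieg and Sonnleitner, 2024). For divergence-free and curl-free kernels, interpolation rates in terms of the fill distance are known (Fuselier, 2008). We know of no earlier characterisation of when transfer improves the optimal exponent.

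**Kernels with differential relations.** Our standing assumption is:

> $(A_1)$ There are $\alpha_1,\dots,\alpha_D>p/2$ and a matrix $A(z)$ of real polynomials in $p$ variables such that, with equivalent norms,
> $$\mathcal H_C=\{f\in H^{\alpha_1}\times\dots\times H^{\alpha_D}:A(\partial)f=0\}.$$

We discard zero rows of $A$, and write $\alpha=\min_j\alpha_j$ and $m=\deg A$. Here are the main examples.

- *Separable kernels* $Bc_\alpha$. Here $A$ is constant, and has no rows if $B$ is invertible.
- *Process convolutions* $f_d=\sum_{i=1}^R G_d^i*u_i$, where the $\hat G_d^i$ are real rational functions of $\mathrm i\xi$ and the nonzero eigenvalues of the spectral density are $\asymp\langle\xi\rangle^{-2\alpha}$. Take the rows of $A$ to span the left null space of $\hat G$ over the rational functions. Then $(A_1)$ follows from the Fourier description of $\mathcal H_C$ in Appendix A.
- *Linearly constrained GPs* of Matérn type, such as divergence-free and curl-free fields (Jidling et al., 2017; Lange-Hegermann, 2018).

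We may also adjoin a derived output $\sum_jP_j(\partial)f_j$ whenever $\deg P_j<\alpha_j-p/2$. By Sobolev embedding, its value at a point is a limit in $\mathcal H_C^*$ of finite differences on a bounded number of nodes. Adjoining it therefore changes $N$ by at most a constant factor. This covers relations that hold only up to a smoother residual.

**Potentials and the transfer index.** A *potential* is a vector $Q\in\mathbb R[z]^D$ with $AQ=0$. Define the *weight* of any polynomial vector by
$$
w(Q)=\max_j(\alpha_j+\deg Q_j),\qquad \deg0=-\infty .
$$
For a potential, $\psi\mapsto Q(\partial)\psi$ is bounded from $H^{w(Q)}$ to $\mathcal H_C$. We call $Q$ *visible* if $Q_d(-\partial)\pi\not\equiv0$. The *transfer index* of the $d$th integral is
$$
\sigma=\min\{w(Q):Q\text{ is a visible potential}\}\in[\alpha_d,\infty].
$$
Suppose all $\alpha_j$ are equal and $\pi$ solves no nontrivial homogeneous differential equation with constant coefficients. Then $\sigma-\alpha$ is simply the least degree of a solution of $AQ=0$ with $Q_d\ne0$. In one variable, such degrees are minimal indices in the sense of Forney (1975).

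**Wall designs.** Let $A^*=A(-\partial)^\top$, and let $\mathbf e_d$ be the $d$th unit vector. For a smooth vector field $S$ and a cube $K$,
$$
\int_K\pi f_d=\int_K(\pi\mathbf e_d-A^*S)\cdot f+\int_K(A^*S)\cdot f .
$$
Since $A(\partial)f=0$, the last term is an integral over $\partial K$. It can be computed at a $(p-1)$-dimensional rate from nodes in a thin wall along $\partial K$. The transfer index measures how small the weight in the other term can be made on a small cube. Our optimal designs combine a regular grid with walls around dyadic cubes of all sizes.

The ingredients have precedents in control functionals (Oates et al., 2017), boundary-type quadrature (He, 2001) and multilevel telescoping (Giles, 2015).

## 3. Theoretical results

We assume $(A_1)$ and fix $d$. All proofs are in Appendix B. The first result says that a separable component is the only obstruction to a faster rate.

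**Theorem 1 (Criterion for a faster rate).** *Exactly one of the following holds.*

1. *There is $v\in\mathbb R^D$ with $v_d\neq0$ such that $C-vv^\top c_\alpha$ is a positive semidefinite kernel. Then $\sigma=\alpha$ and $e_N(d)\asymp N^{-\alpha/p}$.*
2. *There is no such $v$. Then $\sigma>\alpha$ and $e_N(d)\lesssim N^{-\alpha/p-\epsilon}$ for some $\epsilon>0$.*

No smoothness beyond $\alpha>p/2$ is needed, even if the relations hold only in the sense of distributions. The condition is a componentwise, inhomogeneous relative of the cancellation condition of Van Schaftingen (2013). The proof rests on the fact that the design problem is governed by an $L^q$ quasi-norm with $q<1$. In such quasi-norms the derivatives of a function can be prescribed independently, a phenomenon due to Douady and Peetre (Peetre, 1975).

To quantify the gain, suppose $A$ has at least one row; otherwise $e_N(d)\asymp N^{-\alpha_d/p}$. Put
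$$
\mu_i=\min_j(\alpha_j-\deg A_{ij}),\qquad \mu=\min_i\mu_i .
$$
Thus every term of the $i$th relation lies in $H^{\mu_i}$. Define the rescaled and the *leading* relations by
$$
A^L_{ij}(z)=L^{\alpha_j-\mu_i}A_{ij}(z/L),\qquad A^0=\lim_{L\downarrow0}A^L .
$$
For finite $\sigma$ and a polynomial matrix $A'$, let $\mathcal N(A')=\{Q:w(Q)<\sigma,\ A'Q=0\}$. Our nondegeneracy condition is:

> $(A_2)$ $\dim\mathcal N(A^0)=\dim\mathcal N(A)$.

This is a finite rank computation. It holds automatically for homogeneous relations, meaning $A=A^0$.

**Theorem 2 (Optimal convergence rate).** *Suppose $\sigma<\infty$, and let $k=\lceil\sigma-\alpha\rceil$.*

1. *We have $e_N(d)\gtrsim N^{-\sigma/p}$.*
2. *If $\mu\ge0$, then*
$$
e_N(d)\lesssim N^{-(\sigma-\eta)/p},\qquad \eta=\frac{(p-1)\,k\,(\sigma-\mu)_+}{(p-1)k+\mu+p/2}.
$$
3. *Suppose $\mu\geq0$ and $(A_2)$ holds. If $p(\mu+\frac12)>(p-1)\sigma$, then*
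$$
e_N(d)\asymp N^{-\sigma/p}.
$$
*If $p(\mu+\frac12)<(p-1)\sigma$, then $e_N(d)\lesssim N^{-(\mu+1/2)/(p-1)}$.*

To interpret this, fix $A$ and $\pi$ and raise all the $\alpha_j$ by the same amount. This is what smoother latent functions do in a process convolution. The quantities $k$ and $\sigma-\mu$ are unchanged, as is $(A_2)$. Hence $\eta=\mathcal O(1/\alpha)$ for every system of relations, and under $(A_2)$ the exact rate holds beyond an explicit threshold. For $p=1$ we have $\eta=0$, and $(A_2)$ is unnecessary.

We next consider the designs used in the existing theory. Call a set *separated* if its points are at mutual distance $\gtrsim N^{-1/p}$.

**Theorem 3 (Limits of standard designs).** *Let $Q$ be a visible potential of weight $s$. Suppose every nonzero polynomial in the ideal $(Q_1,\dots,Q_D)$ has degree at least $k_*\ge1$.*

1. *If $|X|\le N$ and $X$ is a union of a bounded number of separated sets, then $e(X,d)\gtrsim N^{-(s-k_*)/p}$.*
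2. *If $X$ consists of $N$ IID points with a bounded density, then $1/e(X,d)=\mathcal O_P(N^{(s-k_*)/p})$.*

For example, suppose all $\alpha_j$ equal $\alpha$ and $Q$ is homogeneous of positive degree. Then we may take $s-k_*=\alpha$. These designs gain nothing in rate, even if every output has its own quasi-uniform grid.

## 4. Applications

**Process convolutions.** We return to the example of the introduction. Let $p,D\ge2$, let $\kappa$ be a positive integer, and let $M_1,\dots,M_D$ be positive definite matrices, no two proportional. Consider
$$
f_j=G_j*u+w_j,\qquad \hat G_j(\xi)=(1+\xi^\top M_j\xi)^{-\kappa},\qquad u\sim\mathcal{GP}(0,c_{\alpha_0}).
$$
The output-specific terms $w_j$ are either absent, or independent $\mathcal{GP}(0,c_\beta)$ processes with $\beta\ge\alpha_0+2\kappa(D+1)$. Each marginal RKHS is $H^\alpha$ with $\alpha=\alpha_0+2\kappa$. Any improvement on $N^{-\alpha/p}$ is therefore due entirely to the other integrands.

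**Corollary 1 (Smoothing orders add).** *Let $\Pi$ be uniform. For every $d$ and every $\alpha_0>p/2$, we have $e_N(d)\lesssim N^{-\alpha/p-\epsilon}$ for some $\epsilon>0$. If $\alpha_0>2\kappa D(p-1)-p/2$, then*
$$
e_N(d)\asymp N^{-(\alpha_0+2\kappa D)/p}.
$$
*The designs of Theorem 3 achieve at best the order $N^{-\alpha/p}$.*

For $p=D=2$, $\kappa=1$ and $\alpha_0=4$, the second integrand improves the optimal rate for the first from $N^{-3}$ to $N^{-4}$.

A similar result holds with several latent functions, when there are more outputs than latent functions. The integrals then converge as if the latent functions were observed directly.

**Corollary 2 (The latent rate).** *Let $p\ge2$ and $f=\mathcal B(\partial)\phi$, where $\phi_1,\dots,\phi_R$ are independent $\mathcal{GP}(0,c_s)$ processes. Let $\mathcal B$ be a real $D\times R$ polynomial matrix of degree $k\ge1$ with $|\mathcal B(\mathrm i\xi)v|\asymp\langle\xi\rangle^k|v|$ for $v\in\mathbb C^R$. Suppose the $R\times R$ minors of its degree-$k$ part have no common factor, and $\mathcal B_{di}(-\partial)\pi\not\equiv0$ for some $i$. If $s>p((R+1)k-\frac12)$, then $e_N(d)\asymp N^{-s/p}$.*

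**Flows and sources.** The next two models describe an incompressible flow, and a flux observed together with its source.

**Theorem 4 (Exact rates for vector fields).** *Let $p\ge2$, let all $\alpha_j$ equal $\alpha>p/2$, and let $d\le p$.*

1. *Let $D=p$, with the single relation $\operatorname{div}f=0$. Suppose $\pi$ is not a function of $x_d$ alone. For $\alpha\ne3p/2-1$,*
$$
e_N(d)\asymp N^{-\min\left\{\frac{\alpha+1}{p},\ \frac{\alpha-1/2}{p-1}\right\}}.
$$
2. *Let $D=p+1$, with the single relation $\operatorname{div}(f_1,\dots,f_p)=f_{p+1}$. Then*
$$
e_N(d)\asymp N^{-(\alpha+1-\eta_*)/p},\qquad \eta_*=\frac{p-1}{\alpha+p/2-1}.
$$

In both cases $\sigma=\alpha+1$ and $\mu=\alpha-1$. The first case shows that the threshold and both exponents in Theorem 2(3) are sharp in every dimension $p\ge2$. In the second case $(A_2)$ fails, and $N^{-\sigma/p}$ is unattainable at every smoothness. A correction of order $1/\alpha$ in Theorem 2(2) is therefore necessary.

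## 5. Conclusion

For integrands linked by differential relations, joint inference beats the Sobolev rate exactly when no separable component prevents it. The size of the gain is governed by the polynomial solutions of the relations. Obtaining it can require designs that are far from quasi-uniform, and in our examples the loss from a standard design is a power of $N$.

Our results assume exact evaluations and known relations, and their constants may depend on $D$. They do not cover non-rational filters such as Gaussian blurs. The exact exponent for general relations remains open below the smoothness threshold, and when $(A_2)$ fails. Theorem 4 shows that it is not given by $\sigma$ alone there. It would also be useful to know whether sequential variance minimisation finds wall designs automatically.

## Appendix A. Additional Background

### A.1 Kernels and differential equations

We use three classical facts.

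- If $C$ has spectral density $\hat C$, then $\mathcal H_C$ consists of the $f$ with $\hat f(\xi)\in\operatorname{range}\hat C(\xi)$ almost everywhere and $\int\hat f^*\hat C^+\hat f<\infty$. Up to normalisation, this integral is $\|f\|_C^2$.
- We have $\mathcal H_{C'}\subset\mathcal H_C$ if and only if $C-\epsilon C'$ is positive semidefinite for some $\epsilon>0$ (Aronszajn, 1950).
- If $P(\partial)$ annihilates every smooth solution on $\mathbb R^p$ of $Q_1(\partial)\psi=\dots=Q_D(\partial)\psi=0$, then $P$ belongs to the ideal $(Q_1,\dots,Q_D)$ (Ehrenpreis, 1970; Oberst, 1990).

### A.2 Local quadrature rules

Let $s>p/2$, and let $|g|_{s,K}$ be the Sobolev–Slobodeckij seminorm on a cube $K$. Its square is superadditive over cubes with disjoint interiors. Let $I_Kg$ be the tensor-product polynomial interpolant of degree $\lceil s\rceil$ on a regular grid in $K$. If $K$ has side $\delta\le1$, the Bramble–Hilbert lemma (Dupont and Scott, 1980), the trace theorem and scaling give
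$$
\|g-I_Kg\|_{L^2(K)}\lesssim\delta^s|g|_{s,K},\qquad
\|\partial^b(g-I_Kg)\|_{L^2(\partial K)}\lesssim\delta^{s-|b|-1/2}|g|_{s,K}\quad(|b|\le s-1). \tag{2}
$$

Write $\mathcal K_L$ for the partition of $\mathcal X$ into cubes of side $L$. We round mesh sizes so that subdivisions fit, which affects only constants.

**Lemma 1 (Volume rules).** *For bounded $T$ and $0<h\le1$, there is a linear rule with $\mathcal O(h^{-p})$ nodes that approximates $\int_{\mathcal X}Tg$ with error $\lesssim\|T\|_\infty h^s\|g\|_s$. If $T$ is Lipschitz and $1/q=s/p+1/2$, there is also such a rule with error*
$$
\lesssim\big(\|T\|_{L^q}+h\operatorname{Lip}T\big)\,h^s\|g\|_s .
$$

*Proof.* For the first rule, replace $g$ by $I_Kg$ on each $K\in\mathcal K_h$ and use (2).

The second uses the classical choice of design density (see Ritter, 2000). Put $t_K=\sup_K|T|$ and $Z=h^p\sum_Kt_K^q$. Since $q<1$, we have $Z\le\|T\|_{L^q}^q+(\sqrt p\,h\operatorname{Lip}T)^q$. Divide each $K$ with $t_K>0$ into $n_K^p$ cubes, where $n_K=\lceil(t_K^q/Z)^{1/p}\rceil$, and interpolate on these. There are $\mathcal O(h^{-p})$ cubes in total. By (2) and Cauchy–Schwarz, the squared error for $\|g\|_s\le1$ is
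$$
\lesssim\sum_Kt_K^2h^p(h/n_K)^{2s}\le h^{2s}Z^{2s/p}\,h^p\sum_Kt_K^{2-2sq/p}=h^{2s}Z^{2/q},
$$
because $2-2sq/p=q$. ∎

**Lemma 2 (Wall rules).** *Suppose $\mu\ge0$ and $0<\delta\le L\le1$. For each $K\in\mathcal K_L$, let $S_K$ be a smooth vector field. There is a linear rule with $\mathcal O(L^{-1}\delta^{1-p})$ nodes that approximates $\sum_K\int_K(A^*S_K)\cdot f$, for $\|f\|_C\le1$, with error*
$$
\lesssim(\delta/L)^{1/2}\max_{K,\ i,\ |a|<m}\delta^{\mu_i+|a|}\|\partial^aS_{K,i}\|_{L^\infty(K)} .
$$

*Proof.* Since $\mu\ge0$, all derivatives occurring in $A(\partial)f$ lie in $L^2$, so we may integrate by parts on $K$. The volume term vanishes. What remains is a fixed linear combination of integrals of $\partial^aS_{K,i}\,\partial^bf_j$ over faces of $K$, with
$$
|a|+|b|+1\le\deg A_{ij}\le\alpha_j-\mu_i .
$$

Divide $K$ into cubes of side $\delta$, and replace $f_j$ by its interpolant on those that touch $\partial K$. This uses $\mathcal O(L^{-p}(L/\delta)^{p-1})$ nodes in total. The faces have total area $\asymp1/L$. By (2) and Cauchy–Schwarz, each type of term contributes an error
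$$
\lesssim L^{-1/2}\delta^{\alpha_j-|b|-1/2}\max_K\|\partial^aS_{K,i}\|_{L^\infty(K)}.
$$
Finally, $\alpha_j-|b|-\frac12\ge\mu_i+|a|+\frac12$. ∎

## Appendix B. Proofs

Throughout, $h\asymp N^{-1/p}$. All bounds are powers of $N$, so it suffices to construct rules with $\mathcal O(N)$ nodes. In upper bounds we take $\|f\|_C\le1$.

### Proof of Theorem 1

We need a quantitative multivariate form of the Douady–Peetre phenomenon. We prove it using the corrugations of convex integration (Gromov, 1986). Call a family of smooth functions indexed by $\epsilon\in(0,\frac12)$ *tempered* if each of its $C^n$ norms is bounded by some power of $1/\epsilon$.

**Lemma 3.** *Let $0<q<1$, and let $g_a\in C^\infty(\mathcal X)$ for $|a|\le m$. There is a tempered family $S_\epsilon\in C_c^\infty((0,1)^p)$ with $\|\partial^aS_\epsilon-g_a\|_{L^q}\lesssim\epsilon$ for all $|a|\le m$.*

*Proof.* When $\omega$ is a positive power of $\epsilon$, there is a tempered cutoff $\chi_\omega\in C_c^\infty((0,1)^p)$ with values in $[0,1]$, equal to one outside a subset of $\mathcal X$ of measure $\mathcal O(\omega)$. For $m=0$, take $S_\epsilon=\chi_\omega g_0$ with $\omega=\epsilon^q$.

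Suppose $S_\epsilon$ works up to order $m-1$. The residuals $r_a=g_a-\partial^aS_\epsilon$, for $|a|=m$, are tempered. The vectors $(\theta^a)_{|a|=m}$ with $\theta\in\mathbb Z^p\setminus\{0\}$ span the whole coordinate space, because a polynomial vanishing on $\mathbb Z^p$ is zero. Hence $r_a=\sum_\theta\theta^a\tilde r_\theta$, with $\theta$ in a fixed finite set and each $\tilde r_\theta$ tempered.

Fix $\zeta_0\in C_c^\infty(0,1)$ with integral one. Let $\zeta$ be the 1-periodic function equal to $\omega^{-1}\zeta_0(\cdot/\omega)$ on $[0,1]$. As $1-\zeta$ has mean zero, repeated mean-zero primitives give a tempered periodic $\Phi$ with $\Phi^{(m)}=1-\zeta$. For an integer $n\ge1$, set
$$
U(x)=n^{-m}\chi_\omega(x)\sum_\theta\tilde r_\theta(x)\,\Phi(n\,\theta\cdot x).
$$
By the Leibniz rule, $\partial^aU=\mathcal O(W/n)$ for $|a|<m$, where $W$ is a power of $1/\epsilon$ independent of $n$. For $|a|=m$,
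$$
\partial^aU-r_a=-(1-\chi_\omega)r_a-\chi_\omega\sum_\theta\theta^a\tilde r_\theta\,\zeta(n\,\theta\cdot x)+\mathcal O(W/n).
$$
Since $n\theta$ is a nonzero integer vector, $\|\zeta(n\,\theta\cdot x)\|_{L^q(\mathcal X)}\asymp\omega^{1/q-1}$. The first two terms therefore have quasi-norm $\lesssim\omega^{1/q-1}\max_a\|r_a\|_\infty$.

Because $q<1$, we can choose $\omega$ as a power of $\epsilon$ that makes this $\mathcal O(\epsilon)$. Then choose $n=\lceil W/\epsilon\rceil$. The family $S_\epsilon+U$ is tempered and works up to order $m$. ∎

A potential of weight $\alpha$ is a constant vector $v$, supported on $\mathcal R=\{j:\alpha_j=\alpha\}$, with $A(z)v\equiv0$. These are exactly the vectors with $vH^\alpha\subset\mathcal H_C$, and such a vector is visible exactly when $v_d\neq0$. By Aronszajn's theorem, the first alternative is therefore equivalent to $\sigma=\alpha$. In that case the rate follows from Lemma 1 and Theorem 2(1), whose proof is independent of this one.

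Now let $\sigma>\alpha$. If $d\notin\mathcal R$, Lemma 1 suffices. Otherwise write $A^*S=\sum_{|a|\le m}A_a\partial^aS$ with constant matrices $A_a$, and let $P$ project onto the coordinates in $\mathcal R$. The vector $\mathbf e_d$ is orthogonal to $\{v=Pv:A_a^\top v=0\text{ for all }a\}$. Hence
$$
\mathbf e_d=\sum_aPA_as_a
$$
for some constant vectors $s_a$.

Let $1/q=\alpha/p+1/2$, so that $q<1$. Apply Lemma 3 componentwise with $g_a=\pi s_a$, and put $T=\pi\mathbf e_d-A^*S_\epsilon$. Since $S_\epsilon$ has compact support in the open cube, $\Pi[f_d]=\int_{\mathcal X}T\cdot f$. Moreover, $\|T_j\|_{L^q}\lesssim\epsilon$ for $j\in\mathcal R$, and $\|T\|_{C^1}\lesssim\epsilon^{-\gamma}$ for some fixed $\gamma$. Lemma 1 gives an error
$$
\lesssim h^\alpha(\epsilon+h\epsilon^{-\gamma})+\sum_{j\notin\mathcal R}h^{\alpha_j}\epsilon^{-\gamma}.
$$
Taking $\epsilon$ to be a sufficiently small positive power of $h$ completes the proof. ∎

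### Proof of Theorem 2

**Part 1.** We apply the classical bump argument (Novak, 1988) to a visible potential $Q$ of weight $\sigma$. On some cube inside $\mathcal X$, the function $g=Q_d(-\partial)\pi$ has constant sign and is bounded away from zero. Divide this cube into $\asymp N$, and at least $2N$, equal cubes. At least $N$ of them contain no node in their interior.

Let $\psi$ be a sum of rescaled copies of one nonnegative bump, of height one, supported inside $N$ such cubes. Then $\|\psi\|_n\lesssim h^{-n}$ for integers $n$, so $\|\psi\|_\sigma\lesssim h^{-\sigma}$ by interpolation. The function $f=Q(\partial)\psi$ vanishes on $X$ and satisfies
$$
\|f\|_C\lesssim h^{-\sigma},\qquad |\Pi[f_d]|=\Big|\int g\psi\Big|\gtrsim1.
$$
Now apply (1).

**Duality between potentials and jets.** Put $k_j=\max(0,\lceil\sigma-\alpha_j\rceil)$. Then $k_j\le k$ and $\alpha_j+k_j\ge\sigma$. For a smooth vector field $T$, define its jet by
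$$
J_xT=\big(\partial^aT_j(x)\big)_{1\le j\le D,\ |a|<k_j}.
$$
The polynomial vectors of weight less than $\sigma$ form the dual of the space of jets, under the pairing $\langle Q,J_xT\rangle=\sum_jQ_j(-\partial)T_j(x)$. We have
$$
\langle Q,J_xA^*S\rangle=\sum_i(AQ)_i(-\partial)S_i(x).
$$
This vanishes for all polynomial $S$ exactly when $AQ=0$. Thus, for every $x$,
$$
E:=\{J_xA^*S:S\text{ polynomial}\}=\mathcal N(A)^\perp .
$$
By the definition of $\sigma$, no element of $\mathcal N(A)$ is visible. Therefore
$$
J_x(\pi\mathbf e_d)\in E\qquad\text{for all }x\in\mathcal X. \tag{3}
$$

**Part 2.** If $\eta\ge k$, then $\sigma-\eta\le\alpha$ and Lemma 1 suffices. So assume $\eta<k$.

Fix a linear map $\Gamma$ from $E$ to polynomial vectors with $J_0A^*\Gamma y=y$. For $K\in\mathcal K_L$ with centre $x_K$, use (3) to define
$$
S_K=\big(\Gamma J_{x_K}(\pi\mathbf e_d)\big)(\cdot-x_K).
$$
The derivatives of $S_K$ on $K$ are bounded uniformly in $K$ and $L$. By Taylor's theorem, the $j$th component of $\pi\mathbf e_d-A^*S_K$ is $\mathcal O(L^{k_j})$ on $K$.

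Write $L=th$ with $t\ge1$. Apply Lemma 1 to this residual and Lemma 2 to the terms $A^*S_K$. The total error is
$$
\lesssim t^kh^\sigma+(\delta/L)^{1/2}\delta^\mu .
$$
For $p=1$, take $t=1$ and $\delta$ sufficiently small; the number of nodes does not depend on $\delta$. For $p\ge2$, take $\delta=ht^{-1/(p-1)}$. This uses $\mathcal O(h^{-p})$ nodes and gives an error
$$
\lesssim t^kh^\sigma+h^\mu t^{-(\mu+p/2)/(p-1)}.
$$
With $t=h^{-\eta/k}$, we have $L\le1$ and both terms are at most $h^{\sigma-\eta}$.

**Part 3.** By Part 2 we may assume $p\ge2$.

*Step 1: corrections of the right size at every scale.* Let $\mathcal S$ be the finite-dimensional space of polynomial vectors with $\mu_i+\deg S_i<\sigma$ for all $i$. For $L\in[0,1]$, define $\Lambda_LS=J_0(A^L)^*S$ on $\mathcal S$.

This jet involves only derivatives of $S_i$ of order less than $\sigma-\mu_i$. Restricting to $\mathcal S$ therefore loses nothing, and the duality above shows that $\Lambda_L$ has range $\mathcal N(A^L)^\perp$. Its rank is constant for $L>0$ by rescaling, and takes the same value at $L=0$ by $(A_2)$. A continuous family of matrices of constant rank has a continuous pseudoinverse. Hence $\sup_{L\in[0,1]}\|\Lambda_L^+\|<\infty$.

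The substitutions
$$
\tilde T_j(y)=L^{\alpha_j-\sigma}T_j(x_K+Ly),\qquad \tilde S_i(y)=L^{\mu_i-\sigma}S_i(x_K+Ly)
$$
turn $T=A^*S$ into $\tilde T=(A^L)^*\tilde S$. We obtain the following statement. Suppose $K\in\mathcal K_L$, $J_{x_K}T\in E$, and
$$
|\partial^aT_j(x_K)|\le ML^{\sigma-\alpha_j-|a|}\qquad(|a|<k_j).
$$
Then there is $S\in\mathcal S$ with $J_{x_K}(T-A^*S)=0$ and, on $K$,
$$
|\partial^aS_i|\lesssim ML^{\sigma-\mu_i-|a|}\ \text{ if }\mu_i+|a|<\sigma,\qquad \partial^aS_i=0\ \text{ otherwise}. \tag{4}
$$
In particular, all derivatives of $S$ are $\mathcal O(ML^\gamma)$ for a fixed $\gamma>0$.

*Step 2: telescoping.* For every dyadic cube $K$ we construct $S_K\in\mathcal S$ such that
$$
T_K=T_{K'}-A^*S_K\quad\text{satisfies}\quad J_{x_K}T_K=0,
$$
where $K'$ is the parent of $K$. For $K=\mathcal X$, read $T_{K'}$ as $\pi\mathbf e_d$ and use (3). By (3), every jet of every $T_K$ lies in $E$.

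Let $m_l$ be the maximum of $\|\partial^aT_{K,j}\|_{L^\infty(K)}$ over cubes of side $L=2^{-l}$, all $j$, and $|a|=k_j$. Taylor's theorem at the centre of the parent gives, for $|a|<k_j$,
$$
|\partial^aT_{K',j}(x_K)|\lesssim m_{l-1}L^{k_j-|a|}\le m_{l-1}L^{\sigma-\alpha_j-|a|}.
$$
Step 1 thus provides $S_K$ satisfying (4) with $M\lesssim m_{l-1}$. It follows that $m_l\le(1+\mathcal O(2^{-l\gamma}))m_{l-1}$, so $\sup_lm_l<\infty$.

Take $h$ dyadic. Then
$$
\Pi[f_d]=\sum_{K\in\mathcal K_h}\int_KT_K\cdot f+\sum_{\substack{L\text{ dyadic}\\h\le L\le1}}\ \sum_{K\in\mathcal K_L}\int_K(A^*S_K)\cdot f .
$$
In the first sum $|T_{K,j}|\lesssim h^{k_j}$, so Lemma 1 approximates it with error $\mathcal O(h^\sigma)$.

*Step 3: allocating nodes to the walls.* Put $\tau=(\mu+\frac12)/(p-1)$. Give level $L$ a budget $n_L\ge L^{-p}$, and define $\delta\le L$ by $L^{-1}\delta^{1-p}=n_L$. By Lemma 2 and (4), the error at that level is
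$$
\lesssim L^\sigma(\delta/L)^{\mu+1/2}=L^{\sigma-p\tau}n_L^{-\tau}.
$$
Let $\epsilon>0$ be small.

- If $p\tau>\sigma$, take $n_L=h^{-p}(h/L)^\epsilon$. The level errors are $\lesssim h^\sigma(h/L)^{p\tau-\sigma-\epsilon\tau}$, and they sum to $\mathcal O(h^\sigma)$.
- If $p\tau<\sigma$, take $n_L=h^{-p}L^\epsilon+L^{-p}$. The level errors are $\lesssim h^{p\tau}L^{\sigma-p\tau-\epsilon\tau}$, and they sum to $\mathcal O(h^{p\tau})$.

In both cases $\sum_Ln_L\lesssim h^{-p}$. Together with Part 1, this proves the claims. ∎

### Proof of Theorem 3

First, every Taylor polynomial of degree less than $k_*$ at the origin is that of some smooth solution of $Q(\partial)\psi=0$. Otherwise a nonzero $P$ of degree less than $k_*$ would satisfy $P(\partial)\psi(0)=0$ for all solutions. By translation invariance, $P(\partial)$ would annihilate all solutions. By Appendix A.1, $P$ would then lie in the ideal, contrary to the hypothesis. Fix one solution for each monomial of degree less than $k_*$.

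Let $r=c_0N^{-1/p}$ with $c_0$ small, and join two nodes when their distance is at most $7r$. For each connected component $Y$, put $\Delta_Y=1+\operatorname{diam}(Y)/r$. Choose a cutoff $\chi_Y$ equal to one within distance $r$ of $Y$, supported within distance $3r$, and with $|\partial^a\chi_Y|\lesssim r^{-|a|}$. These cutoffs have disjoint supports.

Let $g=Q_d(-\partial)\pi$, and fix $\psi_0\in C_c^\infty((0,1)^p)$ with $\int g\psi_0=1$. For each $Y$, combine translates of the fixed solutions into a solution $\psi_Y$ that agrees with $\psi_0$ to order $k_*-1$ at one point of $Y$. Define
$$
u_Y=\chi_Y(\psi_0-\psi_Y),\qquad \psi=\psi_0-\sum_Yu_Y,\qquad f=Q(\partial)\psi .
$$
Near $Y$ we have $\psi=\psi_Y$, so $f$ vanishes near $X$.

Taylor's theorem and the Leibniz rule give $|\partial^au_Y|\lesssim\Delta_Y^{k_*}r^{k_*-|a|}$. The support of $u_Y$ has volume $\lesssim|Y|r^p$. Interpolating between integer orders,
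$$
\|f\|_C\lesssim\|\psi\|_s\lesssim1+r^{k_*-s}\Theta^{1/2},\qquad \Theta=r^p\sum_Y|Y|\Delta_Y^{2k_*}.
$$
Note that $s>k_*$, since $k_*\le\deg Q_d\le s-\alpha_d$.

If $\rho=r\max_Y\Delta_Y$ is small enough, then $\psi$ is supported in the open cube and
$$
\Pi[f_d]=\int g\psi=1+\mathcal O(\rho^{k_*})\ge\tfrac12.
$$
By (1), it remains to show that $\Theta$ is bounded and $\rho\to0$.

Suppose $X$ is a union of $n_0$ separated sets. A connected set of $n_0+1$ nodes would contain two from the same set at distance at most $7n_0r$. This is impossible for small $c_0$. So the $\Delta_Y$ are bounded, and both requirements hold.

For IID nodes, the expected number of self-avoiding paths of $n$ edges from a given node is at most $(\mathcal O(Nr^p))^n\le2^{-n}$, for small $c_0$. Thus the component of that node satisfies $\mathbb P(\Delta_Y>1+14n)\le2^{-n}$. It follows that $\mathbb E\Theta\lesssim1$, and a union bound gives $\rho=\mathcal O_P(r\log N)$. ∎

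### Proof of Corollary 1

First suppose the $w_j$ are absent. Put $b_j(z)=(1-z^\top M_jz)^\kappa$. Then $(A_1)$ holds with the relations $b_1(\partial)f_1=b_j(\partial)f_j$ for $j\ge2$, and $\mu=\alpha_0$.

Positive definite quadratic forms in $p\ge2$ variables are irreducible over $\mathbb R$. Hence the leading forms $b_j^0$ are pairwise coprime, and so are the $b_j$. The potentials are therefore the polynomial multiples of the vector $Q$ given by
$$
Q_j=\prod_{i\ne j}b_i,
$$
which has degree $k=2\kappa(D-1)$. It is visible because $Q_d(0)=1$. The same description holds for $A^0$, with $b_i^0$ in place of $b_i$. Thus $\sigma=\alpha_0+2\kappa D$ and $\mathcal N(A)=\mathcal N(A^0)=\{0\}$. Theorems 1 and 2 give the claims about $e_N(d)$.

For Theorem 3, suppose $P=\sum_jP_jQ_j$ is nonzero and has degree less than $k$. Choose the representation with $n=\max_j\deg P_j$ minimal, and let $P_j^0$ be the parts of degree $n$. Then $\sum_jP_j^0\prod_{i\neq j}b_i^0=0$. Coprimality gives $P_j^0=b_j^0y_j$ with $\sum_jy_j=0$. Replacing $P_j$ by $P_j-b_jy_j$ preserves $P$ and lowers $n$, a contradiction. So we may take $k_*=k$, and $\sigma-k_*=\alpha$.

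Now include the $w_j$. The spectral density is $\asymp\langle\xi\rangle^{-2\alpha}$ on the line $\ker A(\mathrm i\xi)$, and equals $\langle\xi\rangle^{-2\beta}$ on its orthogonal complement. On that complement, $|A(\mathrm i\xi)v|\asymp\langle\xi\rangle^{2\kappa}|v|$. Therefore
$$
\|f\|_C\asymp\|f\|_\alpha+\|A(\partial)f\|_{\beta-2\kappa}.
$$
Since $\alpha-2\kappa>p/2$, we may adjoin $A(\partial)f$ as further outputs, and $(A_1)$ then holds. The new outputs have smoothness $\beta-2\kappa\ge\sigma$. Every polynomial vector of weight less than $\sigma$ thus vanishes in the new coordinates, while $(Q,0)$ remains a visible potential. So $\sigma$, $\mu$, $k_*$ and $(A_2)$ are unchanged. ∎

### Proof of Corollary 2

Assumption $(A_1)$ holds with $\alpha=s-k$, taking as relations the $(R+1)\times(R+1)$ minors of $[\mathcal B\mid f]$. Thus $\mu\ge s-(R+1)k\ge0$.

Let $\mathcal B^0$ be the degree-$k$ part of $\mathcal B$. If $A^0Q=0$, the corresponding minors of $[\mathcal B^0\mid Q]$ vanish. So $Q=\mathcal B^0y$ for a vector $y$ of rational functions. By Cramer's rule, the reduced denominators of $y$ divide every $R\times R$ minor of $\mathcal B^0$. Hence $y$ is polynomial, and either $Q=0$ or $\deg Q\ge k$.

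The top-degree part of any potential solves the leading relations, so nonzero potentials also have degree at least $k$. Some column of $\mathcal B$ is a visible potential. Thus $\sigma=s$ and $\mathcal N(A)=\mathcal N(A^0)=\{0\}$. The assumption on $s$ gives $p(\mu+\frac12)>(p-1)s$, so Theorem 2(3) applies. ∎

### Proof of Theorem 4

Write $\nu=\alpha-p/2$. For the lower bounds, we route a flow between the nodes and then smooth it. The smoothing is de Rham's regularisation with a variable radius (see Christiansen and Winther, 2008).

**Lemma 4.** *Let $|X|\le N$, $h=c_1N^{-1/p}\le1$ and $0<r\le h$. Let $F$ be a measurable vector field supported in $\mathcal X$, with $|F|\le1$, vanishing at distance less than $r$ from $X$. Suppose its distributional divergence is a function bounded by $\Lambda$, vanishing at distance less than $h$ from $X$. Then there is a smooth vector field $u$, vanishing near $X$, with*
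$$
\|u\|_\alpha\lesssim N^{1/2}r^{-\nu},\qquad \|\operatorname{div}u\|_\alpha\lesssim\Lambda h^{-\alpha},\qquad \Pi[u_d]=\Pi[F_d]+\mathcal O(h).
$$

*Proof.* Define the $\frac12$-Lipschitz function
$$
\ell(y)=\tfrac12\max\big(r,\min(h,\operatorname{dist}(y,X))\big).
$$
Let $\varrho$ be an even mollifier supported in the unit ball, and put $\varrho_y(x)=\ell(y)^{-p}\varrho((x-y)/\ell(y))$. Set
$$
u(x)=\int\Big(F(y)+\frac{x-y}{\ell(y)}\,\nabla\ell(y)\cdot F(y)\Big)\varrho_y(x)\,dy .
$$
With $\Psi_z(y)=y+\ell(y)z$, a change of variables gives, for bounded vector fields $\varphi$,
$$
\int u\cdot\varphi=\iint\varphi(\Psi_z(y))\cdot D\Psi_z(y)F(y)\,\varrho(z)\,dz\,dy. \tag{5}
$$
Taking $\varphi$ to be a gradient and applying the chain rule yields
$$
\operatorname{div}u(x)=\int\operatorname{div}F(y)\,\varrho_y(x)\,dy.
$$
Where $\operatorname{div}F\neq0$ we have $\ell=h/2$, which gives the bound on $\operatorname{div}u$.

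Next take $\varphi=\pi1_{\mathcal X}\mathbf e_d$ in (5). Outside a boundary layer of volume $\mathcal O(h)$, we have $\varphi(\Psi_z(y))=\varphi(y)+\mathcal O(h)$. Since $\int z\varrho(z)\,dz=0$, the claim about $\Pi[u_d]$ follows.

Where $F(y)\ne0$, we have $\ell(y)\le\frac12\operatorname{dist}(y,X)$. So $u$ vanishes at distance less than $r/2$ from $X$.

Finally, $\ell(x)\asymp\ell(y)$ for $x$ in the support of $\varrho_y$, so $|\partial^au(x)|\lesssim\ell(x)^{-|a|}$. We claim that
$$
\|u\|_\alpha^2\lesssim\int_{[-1,2]^p}\ell^{-2\alpha}\lesssim h^{-2\alpha}+Nr^{p-2\alpha}\lesssim Nr^{-2\nu}.
$$
The second inequality follows by integrating around each node, using $2\alpha>p$. The first is immediate for integer $\alpha$. Otherwise let $v=\partial^au$ with $|a|=\lfloor\alpha\rfloor$. By symmetry, restrict the Slobodeckij integral to pairs with $|v(x)|\ge|v(y)|$. For these,
$$
|v(x)-v(y)|\lesssim\ell(x)^{-|a|}\min\big(1,|x-y|/\ell(x)\big),
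$$
and integration in $y$ gives the first inequality. ∎

**Part 1.** Choose $j\ne d$ with $\partial_j\pi\not\equiv0$. There is no nonzero constant potential, and $z_j\mathbf e_d-z_d\mathbf e_j$ is a visible one. So $\sigma=\alpha+1$, $\mu=\alpha-1>0$ and $A=A^0$. Theorem 2 gives the upper bounds and the lower bound $N^{-(\alpha+1)/p}$.

For the other lower bound, take a ball in $\mathcal X$ on which $\partial_j\pi$ has constant sign and is bounded away from zero. Inside it, consider circles parallel to the $(x_d,x_j)$-plane whose centres share the same $(x_d,x_j)$-coordinates. Parametrise them by their radius and their other $p-2$ coordinates. Let the parameters range over a fixed $(p-1)$-dimensional box, with radii bounded away from zero.

The circles passing within distance $r$ of $X$ have parameter measure $\mathcal O(Nr^{p-1})$. Take $r=c_2N^{-1/(p-1)}$ with $c_2$ small, so that they occupy at most half of the box. Let $F$ be the consistently oriented unit tangent on the remaining circles, and zero elsewhere.

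Since the circles are closed, $\operatorname{div}F=0$. By Green's theorem on each disc, $|\Pi[F_d]|\gtrsim1$. Lemma 4 with $\Lambda=0$, together with (1), gives
$$
e(X,d)\gtrsim N^{-1/2}r^\nu\asymp N^{-(\alpha-1/2)/(p-1)}.
$$

**Part 2.** Put $t=h^{-\eta_*}$ and $L=th$. As $\eta_*=(p-1)/(\nu+p-1)$, we have $t^{-\nu/(p-1)}=L$. We must show that $e_N(d)\asymp Lh^\alpha$.

For the upper bound, note that $A^*S=(-\nabla S,-S)$. On $K\in\mathcal K_L$, take $S_K=-\pi(x_K)(x-x_K)_d$. Both $S_K$ and $\pi\mathbf e_d-A^*S_K$ are $\mathcal O(L)$ on $K$. With $\delta=ht^{-1/(p-1)}$, Lemmas 1 and 2 use $\mathcal O(h^{-p})$ nodes and give an error
$$
\lesssim Lh^\alpha+(\delta/L)^{1/2}\delta^{\alpha-1}L=Lh^\alpha+t^{-\nu/(p-1)}h^\alpha=2Lh^\alpha .
$$

For the lower bound, let $h=c_1N^{-1/p}$ and $r=ht^{-1/(p-1)}$. Fix a closed cube $K_0\subset(0,1)^p$ on which $\pi>0$. Let $V$ be the set of $y\in K_0$ such that the segment $[y,y+L\mathbf e_d]$ stays at distance at least $r$ from $X$, and both its endpoints are at distance at least $h$ from $X$.

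The excluded points have volume $\mathcal O(N(Lr^{p-1}+h^p))=\mathcal O(c_1^p)$. So $V$ fills at least half of $K_0$ if $c_1$ is small. Define
$$
F(x)=\frac{\mathbf e_d}{L}\int_0^L1_V(x-s\mathbf e_d)\,ds,\qquad\text{so that}\qquad \operatorname{div}F=\frac{1_V-1_{V+L\mathbf e_d}}{L}.
$$
For large $N$, Lemma 4 applies with $\Lambda=1/L$, and $\Pi[F_d]\gtrsim1$. The function $f=(u,\operatorname{div}u)$ belongs to $\mathcal H_C$, vanishes on $X$, and satisfies
$$
\Pi[f_d]\gtrsim1,\qquad \|f\|_C\lesssim N^{1/2}r^{-\nu}+L^{-1}h^{-\alpha}\asymp L^{-1}h^{-\alpha}.
$$
By (1), $e(X,d)\gtrsim Lh^\alpha$. ∎
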